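# Noisy Threshold Rounding for MAX SAT

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a randomized polynomial-time algorithm for weighted MAX SAT, with clauses of arbitrary length, whose expected approximation ratio is at least $0.844-\varepsilon$ for any fixed $\varepsilon>0$. This improves on the ratio $\frac34$ of Poloczek and Schnitger and on the best proved ratio, Deng's $0.833334$. It also exceeds the ratio $0.8434$ that Avidor, Berkovitch and Zwick conjectured for their algorithm. Unlike the algorithm of Poloczek and Schnitger, ours works offline and solves a semidefinite program.

## 1 Introduction

An instance of MAX SAT consists of clauses $C$ with nonnegative weights $w_C$. We write $W$ for the total weight and Opt for the largest weight that one assignment can satisfy.

The Slack–Algorithm of Poloczek and Schnitger [15] fixes the variables one at a time and satisfies expected weight at least $\frac{2\mathrm{Opt}+W}{4}\ge\frac34\mathrm{Opt}$. Related algorithms and simpler analyses appear in [5, 16]. Lalani [12] showed that no randomized online algorithm beats $\frac34$ under adversarial arrivals, even if it sees the clauses of each arriving variable in full. The standard linear relaxation also stops at $\frac34$ [9].

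Better ratios come from semidefinite programming. Goemans and Williamson [10] obtained $0.7584$, Asano and Williamson [1] obtained $0.7846$, and Avidor, Berkovitch and Zwick [2] obtained $0.7968$. For a second algorithm in [2], numerical evidence suggests the ratio $0.8434$. Recently Deng [6] proved the ratio $0.833334>\frac56$ and derived a deterministic $\frac56$ approximation. He mixes three rounding procedures, and his analysis uses pairwise probabilities and about 150,000 machine-checked certificates.

On the negative side, Håstad [11] proved that ratio $\frac78+\varepsilon$ is NP-hard. Assuming the Unique Games Conjecture, Brakensiek, Huang, Potechin and Zwick [4] lowered this bound to $0.8734$.

### 1.1 Our Contributions.

We analyze a single rounding procedure, which we call the Threshold–Algorithm.

**Theorem 1.1.** *For every fixed $\varepsilon>0$, the Threshold–Algorithm is a randomized offline algorithm that runs in polynomial time. For every CNF formula with nonnegative rational weights, the weight* Sat *that it satisfies obeys*
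$$\mathbb E[\mathrm{Sat}]\ge(0.844-\varepsilon)\,\mathrm{Opt}.$$

If we also run the Slack–Algorithm and keep the better assignment, we retain the bound $\frac{2\mathrm{Opt}+W}4$ as well. Our proof also shows that the basic semidefinite relaxation of MAX SAT has integrality ratio at least $0.844$. It does not settle the conjecture of [2], which concerns a different algorithm.

The components of the algorithm are known. The relaxation is that of Raghavendra [17], without constraints for very long clauses. The rounding combines the threshold rounding of Lewin, Livnat and Zwick [13] with independent noise, as in outward rotations [18] and RPR² [8]. Deng [6] also uses noise, in the form of bit flips, to protect long clauses.

Our contribution is the analysis. The failure probability of a clause is a Gaussian orthant probability. We bound it by the tilting inequality of Botev [3] and then sharpen the result with Ehrhard's inequality [7]. The numerical facts we need are values of explicit expressions at explicit points. They are listed in the text, and no computer search is involved.

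### 1.2 Organisation of the Paper.

Section 2 states the algorithm. Clauses of length one and two are treated in Sect. 2.1. For longer clauses, Sect. 2.2 outlines the argument, Sect. 2.3 proves the orthant bounds, and Sect. 2.4 reduces Theorem 1.1 to a choice of weights for the literals. These weights are chosen in Sect. 3. The appendix contains the remaining calculations.

## 2 A $0.844-\varepsilon$ Approximation

Let $\alpha=0.844$, and let $\varphi$ and $\Phi$ be the standard normal density and distribution function. We may assume that every clause is nonempty and contains no variable twice.

The relaxation has a unit vector $v_0$ and a unit vector $v_x$ for each variable $x$. Put $v_{\overline x}=-v_x$, and put $b_\ell=v_0\cdot v_\ell$ for each literal $\ell$. Within a clause $C$ we number the literals $1,\dots,k$.

If $k\le23$, the relaxation also contains a probability distribution $\mu_C$ on the sets $S\subseteq\{1,\dots,k\}$. With $\chi_i=1$ for $i\in S$ and $\chi_i=-1$ otherwise, we require
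$$\mathbb E[\chi_i]=b_i,\qquad \mathbb E[\chi_i\chi_j]=v_i\cdot v_j,$$
and we set $z_C=\mu_C(S\ne\emptyset)$. If $k\ge24$, we simply set $z_C=1$. The objective is to maximize $\sum_Cw_Cz_C$.

Every assignment gives a feasible solution, so the optimum is at least Opt. The program has polynomial size, although the constant is large.

---

**procedure** THRESHOLD–ALGORITHM

1. Find a feasible solution of value at least $(1-\varepsilon)\mathrm{Opt}$.
2. Draw a standard Gaussian vector $g$.
3. For each literal $\ell$, let $X_\ell\leftarrow1.1\,b_\ell+\sqrt{1.5}\;g\cdot(v_\ell-b_\ell v_0)$.
4. Independently for each variable $x$, assign $x=1$ with probability $\Phi(X_x)$.

Figure 1: The Threshold–Algorithm

---

**Theorem 2.1.** *For every feasible solution, steps 2–4 satisfy each clause $C$ with probability at least $\alpha z_C$.*

From now on we fix a clause of length $k$, drop the index $C$, and put $u=1-z$. Let $Z_i$ be $X_i$ plus an independent standard normal variable. Since $X_{\overline x}=-X_x$, we may regard literal $i$ as true iff $Z_i>0$. The vector $Z$ is Gaussian with
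$$\mathbb E[Z_i]=1.1\,b_i,\qquad \mathrm{Cov}(Z_i,Z_j)=\delta_{ij}+1.5\,(v_i\cdot v_j-b_ib_j).\tag{2.1}$$
We must show that $F:=\mathrm{prob}[Z\le0]$ is at most $1-\alpha z$.

### 2.1 Clauses of Length One and Two.

Let $\xi_i=1$ if literal $i$ becomes true, and $\xi_i=-1$ otherwise. Then $\mathbb E[\xi_i]=f(b_i)$, where
$$K(b)=2.5-1.5b^2,\qquad t(b)=\frac{1.1\,b}{\sqrt{K(b)}},\qquad f(b)=2\Phi(t(b))-1 .$$
We have $t'=2.75K^{-3/2}$ and $f'=5.5\,\varphi(t)K^{-3/2}$. The derivative of $\ln f'$ with respect to $b^2$ is $2.25/K-1.5125/K^2$, which is at least $0.65$ for $1\le K\le2.5$. Hence the odd function $f$ is convex on $[0,1]$. From $f'(0)>0.555$, $f'(1)<1.2$ and $f(1)<0.729$ we get
$$0.555\,(1+0.65b^2)\le f'(b)\le1.2,\qquad 0.555\,|b|\le|f(b)|\le0.729\,|b|.\tag{2.2}$$

**Lemma 2.1.** *Theorem 2.1 holds for $k=1$. It also holds for $k=3$ if $z\le\frac14$.*

*Proof.* For $k=1$ we need $1+f(b)-\alpha(1+b)\ge0$. On $[-1,0]$ this function is concave and positive at both ends. On $[0,1]$ it is convex. At $b=0.756$ its value exceeds $0.0014$ and its slope lies in $[0,0.0004]$. So the tangent at this point is positive on $[0,1]$.

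For $k=3$, some literal has $b_i\ge\frac23z-1$. It is true with probability at least $\frac12(1+f(\frac23z-1))$. This function is concave on $[0,\frac14]$, is positive at $0$, and exceeds $0.22>\alpha/4$ at $\frac14$. □

The next lemma is proved in Appendix A.

**Lemma 2.2.** *If $b_1$, $b_2$ and $v_1\cdot v_2$ are the moments of a distribution on $\{\pm1\}^2$, then*
$$\mathbb E[\xi_1\xi_2]+0.488\,(1-v_1\cdot v_2)\ge0.376 .$$

Now let $k=2$ and $p=\mu(\{1,2\})$. Applying Lemma 2.2 to the first literal and the negation of the second gives $\mathbb E[\xi_1\xi_2]\le-0.376+0.976(p+u)$. Since $b_1+b_2=2(p-u)$, the mean value theorem and (2.2) give $f(b_1)+f(b_2)\ge1.11p-2.4u$. Therefore
$$4F=1-f(b_1)-f(b_2)+\mathbb E[\xi_1\xi_2]\le0.624+3.376\,u=4(1-\alpha z).$$

### 2.2 An Overview of the Analysis.

Let $3\le k\le23$. Sets $S$ with one element make the literals negatively correlated, which helps. Larger sets raise their means but may correlate them positively. We separate the two effects.

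Let $m=\mu(|S|=1)$ and $\pi_i=\mu(\{i\})/m$. If $m=0$, let $\pi$ be any probability vector. Put $\Sigma=\mathrm{diag}(\pi)-\pi\pi^T$. Define a random vector $J$ that equals $\pi$ if $|S|=1$ and equals the indicator vector $\mathbf 1_S$ otherwise. Then $\mathbb E[J]=\mathbb E[\mathbf 1_S]$ and $\mathrm{Cov}(\mathbf 1_S)=m\Sigma+\mathrm{Cov}(J)$. By (2.1), $Z$ is distributed as $U+Y$ for independent Gaussian vectors
$$U\sim N\big(1.1(2\mathbb E[J]-\mathbf 1),\;6\,\mathrm{Cov}(J)\big),\qquad Y\sim N(0,\;I+6m\Sigma).\tag{2.3}$$

We first integrate over $Y$ and obtain a bound
$$\mathrm{prob}[x+Y\le0]\le\exp(c-a\cdot x)\qquad\text{for all }x\in\mathbb R^k,\tag{2.4}$$
where the positive weights $a_i$ are ours to choose. Put
$$M=c-\mathbb E[a\cdot U],\qquad D=\mathrm{Var}(a\cdot U).$$
Averaging (2.4) over $U$ would give $F\le\exp(M+D/2)$, which is too weak. Ehrhard's inequality lets us replace $D/2$ by $D/3$ or less. The resulting expression can be bounded separately for each set $S$.

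### 2.3 How to Bound an Orthant Probability?

For $\lambda>0$ define
$$H(\lambda)=\min_y\big(\lambda y-\ln\Phi(y)\big),\qquad h(\lambda)=\ln\big(2.14\,(\lambda+0.48)\big).$$
By definition, $H\le\ln2$ and $H(\lambda)/\lambda$ is nonincreasing. In Appendix B we verify
$$H(\lambda)+\tfrac12\lambda^2\ge h(\lambda)\qquad\text{for }\tfrac1{12}\le\lambda\le1.6,\tag{2.5}$$
$$H(\lambda)+\tfrac13\lambda^2\le1.0915,\qquad H(\lambda)+0.3\lambda^2\le1.0192\qquad\text{for }\lambda>0.\tag{2.6}$$

In this subsection $U$ and $Y$ are any independent Gaussian vectors such that $Y$ is centered with positive definite covariance $\Lambda$. We write $F=\mathrm{prob}[U+Y\le0]$. The first lemma is a form of Botev's bound [3].

**Lemma 2.3.** *Let $\Delta_i=\mathrm{Var}(Y_i\mid Y_1,\dots,Y_{i-1})$ and $\lambda_i=a_i\sqrt{\Delta_i}$. Then (2.4) holds with*
$$c=\tfrac12a^T\Lambda a-\sum_i\big(H(\lambda_i)+\tfrac12\lambda_i^2\big).$$

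*Proof.* Let $T=x+Y$, and reweight its law by $e^{-a\cdot T}$. The new law is Gaussian with the same covariance. Writing $\widetilde{\mathbb E}$ for its expectation, we have
$$\mathrm{prob}[T\le0]=e^{-a\cdot x+a^T\Lambda a/2}\;\widetilde{\mathbb E}\Big[\prod_ie^{a_iT_i}\mathbf 1_{T_i\le0}\Big].$$
Given $T_1,\dots,T_{i-1}$, the variable $T_i$ has variance $\Delta_i$ and some mean $\nu$. With $y=-\nu/\sqrt{\Delta_i}-\lambda_i$, the $i$th factor has conditional expectation
$$e^{-\lambda_iy-\lambda_i^2/2}\,\Phi(y)\le e^{-H(\lambda_i)-\lambda_i^2/2}.$$
Apply this for $i=k,k-1,\dots,1$. □

Ehrhard's inequality [7] states that the standard Gaussian measure $\gamma_k$ satisfies
$$\Phi^{-1}\big(\gamma_k(sA+(1-s)B)\big)\ge s\,\Phi^{-1}(\gamma_k(A))+(1-s)\,\Phi^{-1}(\gamma_k(B))$$
for convex sets $A,B\subseteq\mathbb R^k$ and $0<s<1$.

**Lemma 2.4.** *If (2.4) holds, then for some $\lambda>0$*
$$F\le\Phi\Big(\frac{M+H(\lambda)}{\sqrt{\lambda^2+D}}\Big).$$

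*Proof.* Let $\Gamma(x)=\mathrm{prob}[x+Y\le0]$. Ehrhard's inequality, applied to translates of one convex cone, shows that $\Phi^{-1}\circ\Gamma$ is concave. The function $\ln\Phi$ is concave too. Hence the planar sets
$$\mathcal A=\{(c-a\cdot x,\,y):x\in\mathbb R^k,\ y\le\Phi^{-1}(\Gamma(x))\},\qquad\mathcal B=\{(s,y):s<\ln\Phi(y)\}$$
are convex. They are disjoint by (2.4), so a line separates them.

The line is parallel to neither axis, since every first coordinate occurs in $\mathcal A$ and every second coordinate occurs in $\mathcal B$. Moreover, $\mathcal B$ is closed under decreasing $s$ and increasing $y$. So for some $\lambda>0$,
$$\sup_{\mathcal A}(\lambda y-s)\le\inf_{\mathcal B}(\lambda y-s)=H(\lambda).$$
Thus $\Gamma(x)\le\Phi\big((c-a\cdot x+H(\lambda))/\lambda\big)$ for all $x$. Substitute $x=U$ and take expectations. □

We use two pairs of constants:
$$(\vartheta,\kappa)=(1,\;1.8582)\qquad\text{or}\qquad(\vartheta,\kappa)=(0.9,\;1.8711).\tag{2.7}$$

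**Lemma 2.5.** *Assume (2.4), and assume that $M+\frac\vartheta3D\le-\kappa+4u$ for one of the pairs (2.7). Assume further that either $M\le-\kappa z$, or $z\ge\frac14$ and $M\le-\kappa z+0.3u$. Then $F\le1-\alpha z$.*

*Proof.* Take $\lambda$ from Lemma 2.4, and put $N=-M-H(\lambda)$ and $R=\sqrt{\lambda^2+D}$. Then $1-F\ge\Phi(N/R)$.

First let $u\le\frac12$. Put $\zeta=\Phi^{-1}(\alpha)$, so that $1.01103<\zeta<1.01104$. We have $\zeta R\le\frac\vartheta3R^2+\frac{3\zeta^2}{4\vartheta}$. Together with (2.6) this gives $\zeta R+H(\lambda)\le\kappa+\frac\vartheta3D$, and hence $\zeta R\le N+4u$. Also
$$N\ge\kappa z-0.3u-\ln2\ge1.165-2.16u>0 .$$
Therefore
$$1-F\ge\Phi(\zeta s),\qquad\text{where } s=\frac{1.165-2.16u}{1.165+1.84u}.$$
At $u=0$ the right side equals $\alpha$. As $u$ grows, it decreases at the rate
$$\zeta\varphi(\zeta s)\frac{(2.16+1.84s)^2}{4.66}\le\frac{16\,\zeta}{4.66}\,\varphi(\zeta s)\,e^{0.92(s-1)}\le\frac{16\,\zeta}{4.66\sqrt{2\pi}}\exp\Big(\frac{0.92^2}{2\zeta^2}-0.92\Big)<0.836 .$$
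This rate is less than $\alpha$, so $1-F\ge\alpha(1-u)$.

Now let $z<\frac12$. If $N\ge0$, then $F\le\frac12$ and we are done. Otherwise $F\le\Phi(y)$ for $y=-N/\lambda$, and $\ln\Phi(y)\le\lambda y-H(\lambda)=M$. It remains to note that $e^{-\kappa z}\le1-\alpha z$ on $[0,\frac12]$ and that $e^{-\kappa z+0.3(1-z)}\le1-\alpha z$ on $[\frac14,\frac12]$. By convexity, the endpoints suffice. The second function is below $0.788$ at $\frac14$ and below $0.46$ at $\frac12$, and the first function is smaller and equals $1$ at $0$. □

### 2.4 The Performance of the Threshold–Algorithm.

We return to (2.3). Fix an order of the literals, weights $a\in[\frac1{12},1]^k$, a number $\eta>0$, and a pair (2.7). Let $L=\sum_ia_i$ and $\bar a=\sum_i\pi_ia_i$. The conditional variances of $Y$ are
$$\Delta_i(m)=\min\{|x|^2+6m\,x^T\Sigma x\;:\;x_i=1,\ x_j=0\text{ for }j>i\}.\tag{2.8}$$
They lie in $[1,2.5]$. As minima of concave functions, they are concave in $m$ for fixed $\pi$, and concave in $\pi$ for fixed $m$. Define
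$$c_m=\tfrac12|a|^2+3m\,a^T\Sigma a-\sum_ih\big(a_i\sqrt{\Delta_i(m)}\big),\qquad P(A)=\frac\vartheta2(2A-L-\eta)^2-1.1\eta+\frac{1.21}{2\vartheta}.$$
We call these choices *good for $\pi$* if

- (a) $\eta\le a_i+a_j$ for all $i\ne j$, and $\vartheta L\eta\le2$;
- (b) $c_0+P(L)\le-\kappa$;
- (c) $c_1+P(\bar a)\le-\kappa$;
- (d) $c_0+1.1L\le0$, or $k=3$ and $c_0+1.1L\le0.3$.

These conditions depend on $\mu$ only through $\pi$.

**Lemma 2.6.** *If $3\le k\le23$ and there is a good choice for $\pi$, then $F\le1-\alpha z$.*

*Proof.* The function $c_m$ is convex in $m$. By Lemma 2.3 and (2.5), inequality (2.4) therefore holds with $c=(1-m)c_0+mc_1$. Write $c=\mathbb E[c(S)]$, where $c(S)=c_1$ if $|S|=1$ and $c(S)=c_0$ otherwise. With $A=a\cdot J$ we obtain
$$M=\mathbb E[c(S)-1.1(2A-L)],\qquad D=6\,\mathrm{Var}(A).$$
Observe that
$$P(A)=-1.1(2A-L)+\frac\vartheta2\Big(2A-L-\eta+\frac{1.1}\vartheta\Big)^2.\tag{2.9}$$
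The last term has expectation at least $2\vartheta\,\mathrm{Var}(A)$. Hence $M+\frac\vartheta3D\le\mathbb E[c(S)+P(A)]$. There are three kinds of sets $S$.

- If $|S|=1$, then $A=\bar a$, and $c(S)+P(A)\le-\kappa$ by (c).
- If $|S|\ge2$, then $\eta\le A\le L$ by (a). Since $P$ is convex and $P(\eta)=P(L)$, the same bound follows from (b).
- If $S=\emptyset$, then $c_0+P(0)=c_0+P(L)+2\vartheta L\eta\le-\kappa+4$.

Thus $M+\frac\vartheta3D\le-\kappa+4u$. The first two cases and (2.9) also give $M\le-\kappa z+(c_0+1.1L)u$. By (d), Lemma 2.5 applies unless $k=3$ and $z<\frac14$. That case is covered by Lemma 2.1. □

*Proof of Theorems 2.1 and 1.1.* Section 2.1 covers $k\le2$. Lemma 2.6 and Theorem 3.1 below cover $3\le k\le23$.

For $k\ge24$, take $U=X$, $\Lambda=I$ and $a_i=2/k$. Lemma 2.3 and (2.5) give
$$c=-kH(2/k)\le-24H(\tfrac1{12})<-4.40 .$$
The vector $\sum_ia_iv_i$ has length at most $2$. If $\beta$ is its component along $v_0$, then
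$$M+0.3D\le c-1.1\beta+0.45(4-\beta^2)\le c+2.48<-1.92 .$$
Since $z=1$, Lemma 2.5 applies with $\vartheta=0.9$. This proves Theorem 2.1.

Summing over the clauses gives $\mathbb E[\mathrm{Sat}]\ge\alpha\sum_Cw_Cz_C$. Orthonormal vectors and uniform distributions form a strictly feasible solution, and $\mathrm{Opt}\ge W/2$. So, as in [10], the program can be solved and rounded in polynomial time with arbitrarily small relative error. Theorem 1.1 follows. □

## 3 How to Choose the Weights?

**Theorem 3.1.** *For $3\le k\le23$, every probability vector $\pi\in\mathbb R^k$ has a good choice.*

In this section $\Delta_i$ means $\Delta_i(1)$. Put $d_i=1+6\pi_i$. The leading principal minors of $I+6\Sigma=\mathrm{diag}(d)-6\pi\pi^T$ are
$$\Delta_1\cdots\Delta_j=\Big(1-\sum_{i\le j}\pi_i+\sum_{i\le j}\frac{\pi_i}{d_i}\Big)\prod_{i\le j}d_i.\tag{3.1}$$

### 3.1 Three Literals.

Take $(\vartheta,\kappa)=(1,1.8582)$, and order the literals so that $\pi_1\ge\pi_2\ge\pi_3$. We cut the resulting triangle into three convex cells. Cell I is given by $\pi_1\ge\frac34$, cell III is given by $\pi_3\ge\frac18$, and cell II lies between them. The corners of the cells are the following six points.

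| point | $\pi$ | $(\Delta_1,\Delta_2,\Delta_3)$ |
|---|---|---|
| $p_1$ | $(1,0,0)$ | $(1,1,1)$ |
| $p_2$ | $(3/4,1/4,0)$ | $(17/8,\ 26/17,\ 1)$ |
| $p_3$ | $(3/4,1/8,1/8)$ | $(17/8,\ 205/136,\ 301/205)$ |
| $p_4$ | $(1/2,1/2,0)$ | $(5/2,\ 8/5,\ 1)$ |
| $p_5$ | $(7/16,7/16,1/8)$ | $(317/128,\ 2465/1268,\ 127/85)$ |
| $p_6$ | $(1/3,1/3,1/3)$ | $(7/3,\ 15/7,\ 9/5)$ |

On each cell we fix $a$, $\eta$ and a number $a^*$, and we consider
$$\Psi(\pi)=c_1+P(\bar a)+(\bar a-a^*)^2 .$$
Since $a^T\Sigma a=\sum_i\pi_ia_i^2-\bar a^2$, the terms in $\bar a^2$ cancel. By (2.8), $\Psi$ is therefore convex. So (c) holds on a cell if $\Psi\le-\kappa$ at its corners. The last three columns below are upper bounds.

| cell | $a$ | $\eta$ | $a^*$ | $c_0$ | $c_0+P(L)$ | $\Psi$ at the corners |
|---|---|---|---|---|---|---|
| I | $(0.98,0.54,0.44)$ | $0.98$ | $0.98$ | $-1.874$ | $-1.867$ | $p_1$: $-1.867$; $p_2$: $-1.892$; $p_3$: $-1.923$ |
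| II | $(0.77,0.65,0.40)$ | $0.893$ | $0.71$ | $-1.912$ | $-1.859$ | $p_2$: $-1.896$; $p_3$: $-1.868$; $p_4$: $-1.890$; $p_5$: $-1.911$ |
| III | $(0.70,0.56,0.50)$ | $0.852$ | $0.62$ | $-1.940$ | $-1.860$ | $p_3$: $-1.871$; $p_5$: $-1.888$; $p_6$: $-1.871$ |

Conditions (a)–(d) can be read off the table. This proves Theorem 3.1 for $k=3$.

### 3.2 Four or More Literals.

We first replace the conditional variances by a function of one coordinate. Let $\psi(s)=(1+6s)^{(1-s)/2}$.

**Lemma 3.1.** *For any positive weights $a_i$, the literals can be ordered so that*
$$\sum_ih\big(a_i\sqrt{\Delta_i}\big)\ge\sum_ih\big(a_i\psi(\pi_i)\big).$$

*Proof.* The function $y\mapsto h(e^y)$ is convex and increasing. Let $\tau_i>0$ be its slope at $\ln(a_i\psi(\pi_i))$, and order the literals by decreasing $\tau_i$. The difference of the two sides is at least $\sum_i\tau_i\big(\frac12\ln\Delta_i-\ln\psi(\pi_i)\big)$.

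By the weighted AM–GM inequality, the bracket in (3.1) is at least $\prod_{i\le j}d_i^{-\pi_i}$. So every partial sum of the terms $\frac12\ln\Delta_i-\ln\psi(\pi_i)$ is nonnegative. Summation by parts completes the proof. □

In Appendix B we verify that for $0\le s\le1$
$$G(s):=\ln\Big(1+\frac{1+s}{2.2+s}\big(\psi(s)-1\big)\Big)\ge s\big(0.57(1-s)+0.48(1-s)^2\big).\tag{3.2}$$

Let $4\le k\le23$. Take $(\vartheta,\kappa)=(0.9,1.8711)$ and
$$r=\frac2{k+1}\in\Big[\frac1{12},\,0.4\Big],\qquad a_i=r(1+\pi_i),\qquad\eta=r(2-\delta),$$
where
$$\delta=0.0375\quad\text{for }k=4,\qquad\delta=\frac{(2.061-4.4r)^2}{14.4\,(1-r)(1.296-1.8r)}\quad\text{for }k\ge5 .$$
Use the order from Lemma 3.1. We have $L=2$ and $0<\delta<1$, so (a) holds. With $\sigma=\sum_i\pi_i(1-\pi_i)$ we have $\bar a=r(2-\sigma)$.

**Conditions (b) and (d).** The function $\tilde h(\lambda)=h(\lambda)-\lambda^2/2$ has second derivative below $-1.6$ on $[0,0.8]$. Comparing $\tilde h(a_i)$ with the chord from $r$ to $2r$ gives
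$$c_0\le B_k-0.8r^2\sigma,\qquad\text{where }B_k=-(k-1)\tilde h(r)-\tilde h(2r).\tag{3.3}$$
The number $B_k+P(2)$ depends only on $k$. For $k=4$ we have $B_4<-2.3465$ and $P(2)<0.4731$. The following are lower bounds on $-(B_k+P(2))$.

| $k$ | 4 | 5 | 6 | 7 | 8 | 9 | 10 | 11 | 12 | 13 |
|---|---|---|---|---|---|---|---|---|---|---|
| bound | 1.873 | 1.89 | 1.89 | 1.90 | 1.92 | 1.94 | 1.96 | 1.98 | 2.01 | 2.03 |

| $k$ | 14 | 15 | 16 | 17 | 18 | 19 | 20 | 21 | 22 | 23 |
|---|---|---|---|---|---|---|---|---|---|---|
| bound | 2.06 | 2.08 | 2.11 | 2.14 | 2.16 | 2.19 | 2.22 | 2.24 | 2.27 | 2.30 |

Hence $B_k+P(2)\le-\kappa$, which gives (b). Since $\eta\le0.785$, we have $P(2)>0.47$. Thus $c_0<-2.34$, which gives (d).

**Condition (c).** Let $\gamma=2.2r/(r+0.48)$. From $r\le0.4$ we get
$$2.5r\le\gamma\le1\qquad\text{and}\qquad\frac{a_i}{a_i+0.48}\ge\gamma\,\frac{1+\pi_i}{2.2+\pi_i}.$$
Since $\ln(1+\gamma y)\ge\gamma\ln(1+y)$ for $y\ge0$, it follows that $h(a_i\psi(\pi_i))-h(a_i)\ge\gamma\,G(\pi_i)$.

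Put $\nu=\sum_i\pi_i(1-\pi_i)^2-\sigma^2\ge0$, so that $a^T\Sigma a=r^2\nu$. Lemma 3.1 and (3.2) give
$$c_0-c_1\ge\gamma\,(0.57\sigma+0.48\sigma^2+0.48\nu)-3r^2\nu\ge\gamma\,(0.57\sigma+0.48\sigma^2).$$
On the other hand,
$$P(\bar a)-P(2)=1.8(2-\bar a)(\eta-\bar a)=1.8\,r(2-2r+r\sigma)(\sigma-\delta).$$
In view of (3.3) and $B_k+P(2)\le-\kappa$, it suffices to show that
$$\gamma\,(0.57\sigma+0.48\sigma^2)+0.8r^2\sigma-1.8\,r(2-2r+r\sigma)(\sigma-\delta)\ge0 .$$

For $k=4$ the left side equals $0.192\sigma^2-0.1552\sigma+0.0324$, whose discriminant is negative. For $k\ge5$ we have $\gamma\ge2.7r$, so the left side is at least
$$r\big[(1.296-1.8r)\sigma^2-(2.061-4.4r)\sigma+3.6(1-r)\delta\big].$$
By the choice of $\delta$, this is a perfect square. This proves (c) and completes the proof of Theorem 3.1. □

## A Proof of Lemma 2.2

We use Plackett's identity [14]: for fixed means and variances, the derivative of $\mathrm{prob}[Z_1\le0,Z_2\le0]$ with respect to $\mathrm{Cov}(Z_1,Z_2)$ is the density of $(Z_1,Z_2)$ at the origin.

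**Reduction to the largest correlation.** In our case this density is $\mathbb E[\varphi(X_1)\varphi(X_2)]$. With $y=4-3b_i^2$ we have
$$\mathbb E[\varphi(X_i)^2]=\frac1{2\pi\sqrt y}\exp\Big(\frac{1.21}3-\frac{4.84}{3y}\Big)<0.0805,$$
since the maximum is attained at $y=9.68/3$. By Cauchy–Schwarz, the derivative of $\mathbb E[\xi_1\xi_2]$ with respect to $v_1\cdot v_2$ is at most $6\cdot0.0805<0.488$.

We may therefore give $v_1\cdot v_2$ its largest possible value, $1-|b_1-b_2|$. After swapping the literals or negating both, we have $b_1\ge|b_2|$. Put $d=b_1-b_2$ and $t_i=t(b_i)$. The correlation of $Z_1$ and $Z_2$ is now
$$\rho=\frac{1.5(1-b_1)(1+b_2)}{\sqrt{K(b_1)K(b_2)}}\ge0 .$$
The function $(1-b)/\sqrt{K(b)}$ is decreasing. So for all $b\in[b_2,b_1]$,
$$\rho\le1-\frac1{K(b)}=0.6\Big(1-\frac{t(b)^2}{1.21}\Big).$$
It follows that $\rho|t_i|\le0.255$ and $\rho\,t'(b)\le2.75(K-1)K^{-5/2}\le0.512$. Hence
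$$0\le\rho\,(t_1-t_2)\le0.512\min\{1,d\}.\tag{A.1}$$

**Linearization.** Let $\varphi_s$ be the standard bivariate normal density with correlation $s$. Using $t_1t_2\ge-\frac14(t_1-t_2)^2$, we get for $0\le s\le\rho$
$$\ln\frac{\varphi_s(t_1,t_2)}{\varphi(t_1)\varphi(t_2)}\ge\frac{s\,t_1t_2}{1+s}-\frac{s^2(t_1-t_2)^2}{2(1-s^2)}\ge-\frac{s\,(t_1-t_2)^2}{4(1-s)}.$$
Plackett's identity gives $\mathbb E[\xi_1\xi_2]=f(b_1)f(b_2)+4\int_0^\rho\varphi_s(t_1,t_2)\,ds$. Since $\rho\le0.6$, we have $\int_0^\rho\frac s{1-s}\,ds\le0.879\rho^2$. Define
$$\omega(b)=\sqrt{6/K(b)}\;\varphi(t(b)),\qquad V(b)=(1-b)\,\omega(b).$$
By $e^y\ge1+y$ and (A.1), the left side of Lemma 2.2 is at least
$$\Xi=f(b_1)f(b_2)+V(b_1)V(-b_2)+0.488\,d-0.037\min\{1,d\}^2 .$$

With $\tau=t(b)^2$ we have $\omega^2=\frac3\pi e^{-\tau}(0.4+\frac{0.6}{1.21}\tau)$. This gives $\omega(0)>0.618$ and $\omega<0.625$. For $0\le b\le1$ we have $b(1-b)\le(K-1)/3$, and so
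$$-V'(b)=\omega\Big(1+b(1-b)\,\frac{3.025-1.5K}{K^2}\Big)\le0.625\cdot1.065<0.666 .$$

**The case $b_2=b\ge0$.** Here $d\le1-b$. By convexity of $f$ and the bound on $V'$,
$$\Xi\ge f(b)^2+V(b)V(-b)+d\,\big[f(b)f'(b)-0.666\cdot0.625(1+b)+0.488-0.037(1-b)\big].$$
By (2.2) the bracket is at least $0.034-0.072b+0.2b^3$, which is positive. Jensen's inequality for $\int_0^t\varphi$ gives $f(b)^2\ge\frac2\pi\tau e^{-\tau/3}$. Also $V(b)V(-b)\ge\frac2\pi e^{-\tau}(0.6-0.5\tau)$. Therefore
$$\Xi\ge\tfrac2\pi e^{-\tau}\big(0.6+0.5\tau+\tfrac23\tau^2+\tfrac29\tau^3\big)\ge\tfrac2\pi\cdot0.591>0.376 .$$
The second inequality holds because $e^\tau\le1+\tau+\frac12\tau^2+\frac14\tau^3$ for $0\le\tau\le1.21$, and because $0.009-0.091\tau+0.37\tau^2>0$.

**The case $b_2<0$.** Put $p=b_1$ and $q=-b_2\le p$. By (2.2), $f(b_1)f(b_2)\ge-0.532pq$. If $p\le0.92$, then
$$\Xi\ge-0.532pq+(0.618-0.666p)(0.618-0.666q)+0.451(p+q).$$
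The right side is affine in each variable and exceeds $0.379$ at the corners of $[0,0.92]^2$. If $p>0.92$, then
$$\Xi\ge-0.532pq+0.488(p+q)-0.037 .$$
This is again affine in each variable, and it exceeds $0.40$ at the corners of $[0.92,1]\times[0,1]$. □

## B Three Estimates in One Variable

We use the following fact twice. A function with second derivative at most $Q\ge0$ on an interval of length $l$ stays above the smaller of its endpoint values minus $Ql^2/8$.

**Proof of (2.5).** The minimum defining $H(\lambda)$ is attained at the point $y$ with $\lambda=\varphi(y)/\Phi(y)$, and $H'(\lambda)=y$. We have $d\lambda/dy=-\lambda(\lambda+y)$. This lies in $(-1,0)$, because $1-\lambda(\lambda+y)$ is the variance of a standard normal variable conditioned to be at most $y$. So $H''\le-1$.

The function $E(\lambda)=H(\lambda)+\frac12\lambda^2-h(\lambda)$ thus satisfies $E''\le(\lambda+0.48)^{-2}$. At the sixteen points given by $y=1.8,1.6,\dots,-1.2$, the values of $10^4E$ are at least
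$$29,\ 54,\ 64,\ 63,\ 53,\ 42,\ 34,\ 32,\ 39,\ 54,\ 77,\ 107,\ 143,\ 182,\ 223,\ 266 .$$
These points run from $\lambda<0.082$ to $\lambda>1.68$. From one point to the next, $\lambda+0.48$ grows by a factor of at most $1.12$. Hence $E\ge0.0029-0.12^2/8>0$ throughout. □

**Proof of (2.6).** For $\vartheta\in\{1,0.9\}$, the function $H(\lambda)+\frac\vartheta3\lambda^2$ has second derivative at most $-\frac13$. Evaluate it at $y=-1.04$ for $\vartheta=1$, and at $y=-0.84$ for $\vartheta=0.9$. The values are below $1.09148$ and $1.01918$, and both slopes have absolute value below $0.002$. So the maxima exceed these values by at most $1.5\cdot0.002^2$. □

**Proof of (3.2).** We first show that $G$ is concave. Let $\beta=\ln\psi$ and $y=1/(1+6s)\in[\frac17,1]$. Then
$$\beta'=3.5y-0.5+0.5\ln y\in[-1,\,4y-1],\qquad\beta''=-21y^2-3y\le-\tfrac67 .$$
The function $T=(1+s)\psi\ge1$ satisfies $T''/T=\beta''+\beta'\big(\beta'+\frac2{1+s}\big)$. The last product is nonpositive if $\beta'\le0$, and it is at most $16y^2-1$ otherwise. In both cases $T''\le-T/2$. Since $G=\ln(1.2+T)-\ln(2.2+s)$, we get
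$$G''\le-\frac T{2(1.2+T)}+\frac1{2.2^2}<0 .$$

Let $q(s)$ be the right side of (3.2), so that $-q''=3.06-2.88s$. At $s=0.1,0.2,\dots,0.9$, the values of $10^4(G-q)$ are at least
$$165,\ 174,\ 131,\ 82,\ 46,\ 27,\ 23,\ 25,\ 22 .$$
Between consecutive points we lose at most $2.78/800<0.0035$ on $[0.1,0.5]$, and at most $1.62/800<0.0021$ on $[0.5,0.9]$. So $G\ge q$ on $[0.1,0.9]$.

Finally, $G(0)=G(1)=0$, $G(0.1)>0.105$ and $G(0.9)>0.057$. Concavity of $G$ and $q$ gives $G(s)\ge1.05s\ge q(s)$ on $[0,0.1]$, and $G(s)\ge0.57(1-s)\ge q(s)$ on $[0.9,1]$. □
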